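\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diam}{diam}

\title{An exact mismatch margin for offset-free tracking on compact sets,
with application to velocity-form control of RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integral action removes the tracking error of a loop that settles, but it does not make the loop settle when plant and model differ. This paper determines how much mismatch a given offset-free loop tolerates. The loop evolves on a compact set and may be nonlinear, constrained and discontinuous, as when a recurrent neural network (RNN) is regulated by velocity-form model predictive control. The mismatch is a bounded time-invariant dynamical system with incremental $\ell_2$ gain $L$. Under a detectability assumption, we obtain a threshold $L^\star$ from the increments, at all lags, of the periodic trajectories of the model. Below it, the error vanishes along every trajectory that meets a reachability condition. Above it, some finite-memory mismatch sustains an oscillation. For contractive loops the reachability condition is unnecessary, and $1/L^\star$ equals a multi-lag velocity gain. For these loops the worst asymptotic error jumps at $L^\star$ from zero to the worst error that arbitrary disturbances with the same range can cause. The usual gains can underestimate the margin by an arbitrary factor.
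\end{abstract}

\noindent\textbf{Keywords:} offset-free tracking; velocity form; plant--model mismatch; nonlinear model predictive control; recurrent neural networks

\section{Introduction}
A recurrent neural network (RNN) identified from data differs from the plant in its static behaviour and in its dynamics. Controllers based on such a model therefore include a mechanism for removing offset, usually a disturbance model~\cite{morari} or a velocity form~\cite{pannocchia,betti}. Ravasio, Abdulaziz, Farina and Ballarino~\cite{ravasio} extended the velocity form to a class of deep RNNs. They designed a static control law by linear matrix inequalities (LMIs), and built a nonlinear model predictive control (NMPC) scheme on it. The purpose of the construction is to cope with mismatch, whereas its convergence theorems concern the model. Two issues are thus left open: for which plants the loop still converges, and whether a bound that guarantees this can be improved.

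On the first issue, several sufficient conditions are available. Kuntz and Rawlings~\cite{kuntz} prove stability of an offset-free NMPC scheme for sufficiently small mismatch. Low-gain integral controllers can be certified by contraction arguments~\cite{simpson,gokhale}. The small-gain theorem~\cite{zames} gives explicit bounds. When the equilibrium is unknown, one can work with the incremental gain, with the gain about all equilibria, or with the gain of the velocity form; these and related properties are compared in~\cite{kawano,koelewijn}.

On the second issue, the classical converse small-gain theorems~\cite{shamma,megretski} allow perturbations that are time-varying, or whose gain is bounded only about a known equilibrium. Neither class suits offset-free tracking. A time-varying perturbation need not have a steady state, and the equilibrium of the plant is not known. Time-invariant incremental uncertainty has been studied mainly for a linear system in feedback with a static nonlinearity. The Zames--Falb test for that problem~\cite{willems,su} is exact after a lifting of the dimension~\cite{ks}, and can fail without it~\cite{kharitenko}. These results do not cover a nonlinear or constrained nominal loop.

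Our starting point is that the velocity form compares a trajectory with itself one step earlier, and that time invariance permits this comparison at every lag. We consider loops with integral action on a compact invariant set, under a detectability assumption, and bounded time-invariant mismatch with incremental gain $L$. The contributions are the following.

\noindent\emph{(i)} We give a formula for a threshold $L^\star$ (Theorem~\ref{th:general}). For $L<L^\star$, tracking is offset-free along every \emph{closable} trajectory, a reachability condition discussed in Lemma~\ref{lem:closable}. For $L>L^\star$, some plant oscillates. The worst long-run average cost of closable trajectories is also determined. The control law need not be continuous.

\noindent\emph{(ii)} For contractive loops, which include the global design of~\cite{ravasio}, we cover all trajectories and prove that $1/L^\star$ is a multi-lag velocity gain (Theorem~\ref{th:contractive}). Beyond $L^\star$, $\tanh$ networks produce stable limit cycles whose peak error approaches the worst one attainable by arbitrary disturbances with the same range.

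\noindent\emph{(iii)} We give a sufficient LMI condition for the static law of~\cite{ravasio}, and show that each of the three gains mentioned above can underestimate $L^\star$ by an arbitrary factor.

The proofs draw on three earlier ideas. Approximating trajectories by concatenated periodic ones is classical in ergodic theory~\cite{sigmund}. Obtaining convexity from widely separated time shifts is due to Megretski and Treil~\cite{megretski}. Destabilising nonlinearities are built by interpolating periodic signals in~\cite{ks}. The difficulty here is that infinitely many lag constraints must hold at once, and that they have almost no slack on nearly periodic signals.

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:general} and~\ref{sec:contractive} treat general and contractive loops. Section~\ref{sec:cases} contains three analytical case studies and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

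\smallskip\noindent\textbf{Notation.}
The Euclidean norm is $|\cdot|$. The norm and inner product of $\ell_2(\mathbb Z)$ are $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$. For a $T$-periodic signal, $\norm{a}_T^2=\sum_{k=0}^{T-1}|a(k)|^2$. The increment at lag $\tau$ is $\Delta_\tau a(k)=a(k)-a(k-\tau)$, and $\Delta=\Delta_1$. The vector $a([i:j])$ stacks $a(i),\dots,a(j)$. The function $\sat$ is the projection onto $[-1,1]$.

\section{Problem statement}\label{sec:problem}
\subsection{Plant model and control goals}
We describe the plant by the RNN of~\cite{ravasio} with an additional signal $w$, which stands for everything the model omits:
\begin{equation}\label{eq:plant}
\begin{cases}
x(k+1)=Ax(k)+Bu(k)+B_ss(k)+Ew(k)\\
s(k)=\sigma(\tilde Ax(k)+\tilde Bu(k)+\tilde B_ss(k))\\
y(k)=Cx(k).
\end{cases}
\end{equation}
Here $\sigma=\tanh$ acts componentwise, and the equation for $s$ is assumed to have a unique continuous solution. For a set-point $\bar y$, let $\epsilon=y-\bar y$ and $\xi=(\Delta x,\epsilon)$. A velocity-form controller aims at $\xi\to0$ by a law
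\begin{equation}\label{eq:law}
\Delta u(k)\in\kappa(x(k),x(k-1),u(k-1)).
\end{equation}
For NMPC, $\kappa$ is the set of optimal first moves. A discontinuous law is represented by the closure of its graph.

We write the closed loop as
\begin{equation}\label{eq:loop}
z(k+1)\in F(z(k),w(k)),\qquad v(k)=g(z(k)),\qquad \epsilon(k)=e(z(k)),
\end{equation}
where $v$ collects the variables on which the mismatch depends. For \eqref{eq:plant}--\eqref{eq:law} one can take $z=v=(x,u)$. The theorems use only the form \eqref{eq:loop}, so $z$ may also contain the state of an observer.

\begin{ass}\label{ass:compact}
The set $\cZ$ is compact, and $\cW$ is compact and convex with nonempty interior. The map $F$ sends each point of $\cZ\times\cW$ to a nonempty subset of $\cZ$ and has a closed graph. The functions $g$ and $e$ are continuous.
\end{ass}
For NMPC this presupposes that the optimisation problem remains feasible, for instance through soft or tightened constraints.

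A \emph{trajectory} is a sequence $(z(k),w(k))\in\cZ\times\cW$, $k\ge0$, that satisfies \eqref{eq:loop}. It is \emph{complete} if it is defined for all $k\in\mathbb Z$, and an \emph{equilibrium} if it is constant. The \emph{limit trajectories} of $(z,w)$ are the pointwise limits of $(z,w)(k_j+\cdot)$ with $k_j\to\infty$. By Assumption~\ref{ass:compact}, such a limit exists along a subsequence of any $k_j\to\infty$ and is a complete trajectory.

\begin{ass}\label{ass:integral}
Along every complete trajectory:
\begin{enumerate}
\item[(i)] if $v$ is constant, then $\epsilon\equiv0$;
\item[(ii)] if $v$ and $w$ are $T$-periodic, then so is $z$.
\end{enumerate}
\end{ass}
The two items express integral action and detectability. For $v=z$, the first says that equilibria have no offset and the second holds automatically.

\subsection{Plant--model mismatch}
\begin{definition}\label{def:mismatch}
A mismatch of gain $L$ is a time-invariant system
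\[
\zeta(k+1)=\phi(\zeta(k),v(k)),\qquad w(k)=\psi(\zeta(k),v(k)),
\]
with an arbitrary state set, inputs in $g(\cZ)$ and outputs in $\cW$, that has the following two properties. It has an equilibrium for each constant input. There is $\beta\ge0$ such that any two of its trajectories satisfy, for all $N$,
\begin{equation}\label{eq:gain}
\sum_{k=0}^{N-1}|w(k)-w'(k)|^2\le L^2\sum_{k=0}^{N-1}|v(k)-v'(k)|^2+\beta.
\end{equation}
\end{definition}
The constant $\beta$ accounts for initial states. The definition includes constant disturbances, $L$-Lipschitz functions of $v$, and exponentially contractive unmodelled dynamics of any order with incremental $\ell_2$ gain $L$ on a bounded invariant set. The steady-state value of $w$ is not assumed known.

\subsection{Velocity forms of arbitrary lag}
A time shift of a trajectory of the mismatch is another of its trajectories. Hence \eqref{eq:gain} gives
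\begin{equation}\label{eq:lags}
\sum_{k\in I}|\Delta_\tau w(k)|^2\le L^2\sum_{k\in I}|\Delta_\tau v(k)|^2+\beta
\end{equation}
for every lag $\tau$ and every finite interval $I$ on which the increments are defined. Limit trajectories inherit \eqref{eq:lags}.

A \emph{cycle} is a periodic trajectory of \eqref{eq:loop} with least period $T\ge2$. In this definition $w$ is a free input, so cycles depend only on the model and the controller. We set
\begin{equation}\label{eq:margin}
\rho(z,w)=\max_{0<\tau<T}\frac{\norm{\Delta_\tau w}_T}{\norm{\Delta_\tau v}_T},
\qquad
L^\star=\inf_{\text{cycles}}\rho(z,w)\in[0,\infty],
\end{equation}
with $\rho=\infty$ if a denominator vanishes. Equilibria are assigned $\rho=0$ and do not enter the infimum.

A periodic trajectory that satisfies \eqref{eq:lags} has $\rho\le L$. Indeed, averaging gives $\norm{\Delta_\tau w}_T\le L\norm{\Delta_\tau v}_T$, and a zero denominator would make $\tau$ a period by Assumption~\ref{ass:integral}-\emph{(ii)}.

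\section{Mismatch margin of general loops}\label{sec:general}
\subsection{Closable trajectories}
A trajectory is \emph{closable} if there are $k_0$ and $N_0$ such that, for infinitely many $N$, some trajectory of \eqref{eq:loop} leads from $z(N)$ to $z(k_0)$ in at most $N_0$ steps. This return may use any inputs in $\cW$.

We call a finite piece of a trajectory \emph{regular} if its inputs are interior to $\cW$, $F$ agrees with a $C^1$ map near each of its points, and the derivative of its final state with respect to its inputs is onto.

\begin{lemma}\label{lem:closable}
Under Assumption~\ref{ass:compact}, a trajectory is closable in each of these cases:
\begin{enumerate}
\item[(a)] it is periodic;
\item[(b)] one of its limit trajectories has a regular piece;
\item[(c)] it starts at $z^\circ$ or at a state reachable from $z^\circ$, where the equilibrium $(z^\circ,w^\circ)$ has a regular piece and attracts all trajectories with $w\equiv w^\circ$.
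\end{enumerate}
\end{lemma}
Case \emph{(c)} requires smoothness only near one equilibrium, and for velocity-form laws the rank condition then follows from stability. To see this, let $E=I$ and let $w^\circ$ be interior to $\cW$. Suppose that, near the equilibrium, $\kappa$ is $C^1$ and vanishes when $\xi=0$. Its linearisation is $\Delta u=K_x\Delta x+K_\epsilon\epsilon$, so that, in deviation variables,
\[
u(2)-K_xx(2)=u(0)-K_xx(0)+K_\epsilon C(x(1)+x(2)).
\]
The input $w$ assigns $x(1)$ and $x(2)$ freely. Two steps therefore form a regular piece if $K_\epsilon C$ has full row rank. This holds whenever the linearised loop is Schur stable, since otherwise a nonzero linear function of $u-K_xx$ would be conserved.

\subsection{Realisation of cycles}
Call a mismatch a \emph{network mismatch} if it consists of a delay line storing past values of $v$, followed by a $\tanh$ network with two hidden layers. For $v=(x,u)$, the plant \eqref{eq:plant} with a network mismatch is again an RNN of the same form, with bias terms and with more states and neurons.

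\begin{lemma}\label{lem:realise}
Under Assumption~\ref{ass:compact}, every cycle with $\rho<L$ is produced by a finite-memory mismatch of gain $L$. If the inputs of the cycle are interior to $\cW$, one can choose a network mismatch whose derivative vanishes along the cycle.
\end{lemma}

\subsection{Main result}
\begin{theorem}\label{th:general}
Let Assumptions~\ref{ass:compact} and~\ref{ass:integral} hold.
\begin{enumerate}
\item[(i)] If $L<L^\star$, every closable trajectory produced by a mismatch of gain $L$ satisfies $\Delta v(k)\to0$ and $\epsilon(k)\to0$.
\item[(ii)] If $L>L^\star$, some finite-memory mismatch of gain $L$ produces a periodic, hence closable, trajectory along which $v$ is not constant.
\item[(iii)] Let $\ell:\cZ\to\R$ be continuous, let $L>0$, and put
\[
J=\liminf_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell(z(k)).
\]
The supremum of $J$ over the closable trajectories produced by mismatches of gain less than $L$ equals its supremum over the periodic trajectories with $\rho<L$, equilibria included.
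\end{enumerate}
\end{theorem}
For $v=(x,u)$, item \emph{(i)} gives $\xi\to0$, the objective of the velocity form. Among closable trajectories, quasi-periodic motion, chaos and rare bursts therefore cannot persist at gains below the threshold for periodic motion. With $\ell=|e|^2$, item \emph{(iii)} gives the worst mean-square error beyond the margin.

The margin is finite under mild conditions. Suppose that $F$ and $g$ are $C^1$ near an equilibrium with interior input, and that the linearisation is Schur stable with transfer matrix $G$ from $w$ to $v$. A sinusoidal input of period $T\ge3$ and small complex amplitude $b$ gives a cycle whose ratio tends to $|b|/|G(e^{i\omega})b|$ as the amplitude shrinks. Hence $L^\star\le1/\norm{G}_\infty$. If $v=(x,u)$ and the system matrix $M$ of~\cite[Assumption~4]{ravasio} is invertible at that equilibrium, integral action forces $G(1)=M^{-1}\left[\begin{smallmatrix}E\\0\end{smallmatrix}\right]$. The inverse norm of this matrix bounds the margin of every such controller.

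\section{Mismatch margin of contractive loops}\label{sec:contractive}
Every cycle bounds $L^\star$ from above. We now obtain matching lower bounds under the following assumption.
\begin{ass}\label{ass:contractive}
The map $F$ is single-valued, and $g$ and $e$ are Lipschitz. There are $c>0$ and $\lambda\in(0,1)$ such that any two trajectories satisfy
\begin{equation}\label{eq:contraction}
|z(k)-z'(k)|\le c\lambda^k|z(0)-z'(0)|+c\sum_{i=1}^{k}\lambda^i|w(k-i)-w'(k-i)|.
\end{equation}
\end{ass}
Consider the static law $\Delta u=K\xi+\tilde K\Delta s$ of~\cite{ravasio}. Put $\Delta\eta=\epsilon$ and $z=(x,\eta)$, so that $u=Kz+\tilde Ks+u_0$ for a constant $u_0$, and take $v=(x,u)$. The difference of two trajectories obeys the closed-loop velocity form of~\cite{ravasio}, with an added term linear in $w-w'$. The strict matrix inequalities of~\cite[Theorem~1]{ravasio} then make $s$ Lipschitz in $z$, and make $F$ a contraction in a quadratic norm wherever their sector condition holds. For their global design, Assumptions~\ref{ass:compact}--\ref{ass:contractive} hold with $\cZ$ any sufficiently large ball in that norm. For their regional design, they hold on any compact set that is invariant for all $w\in\cW$ and lies in the sector region.

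\subsection{The multi-lag velocity gain}
By \eqref{eq:contraction} and Banach's theorem, each periodic input has a unique periodic response. In particular, each $\bar w\in\cW$ has a unique equilibrium $\bar z$, with output $\bar v$. A \emph{pulse} at $\bar w$ is a finitely supported signal $p$ with $\bar w+p(k)\in\cW$ for all $k$. We write $Hp=v-\bar v$ for the response to $w=\bar w+p$ of the loop initially at rest at $\bar z$.

Let $\cT=\{1,2,\dots,\infty\}$ and $\Delta_\infty=\sqrt2\,I$. This choice makes $\norm{\Delta_\tau a}\to\norm{\Delta_\infty a}$ as $\tau\to\infty$ for every $a\in\ell_2$. For nonnegative summable weights $h=(h_\tau)_{\tau\in\cT}$, define
\[
\ip{a}{a'}_h=\sum_{\tau\in\cT}h_\tau\ip{\Delta_\tau a}{\Delta_\tau a'},\qquad \norm{a}_h^2=\ip{a}{a}_h.
\]
In frequency-domain terms, these weights define the even Zames--Falb multipliers~\cite{willems}. The \emph{multi-lag velocity gain} is
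\begin{equation}\label{eq:mu}
\mu^\star=\sup_{\bar w\in\cW}\mu(\bar w),\qquad
\mu(\bar w)=\inf_h\gamma_h(\bar w),\qquad
\gamma_h(\bar w)=\sup_{p\ne0}\frac{\norm{Hp}_h}{\norm{p}_h},
\end{equation}
where the infimum is over finitely supported $h$ with $h_\infty>0$. The weight $h_1$ alone gives the gain of the ordinary velocity form, and $h_\infty$ alone gives the gain about the equilibrium. For a linear loop and interior $\bar w$, all weights give $\norm{G}_\infty$, so the choice of $h$ matters only for nonlinear loops.

\subsection{Main result}
Let $\epsilon_{\max}$ be the supremum of $\limsup_k|\epsilon(k)|$ over all trajectories of \eqref{eq:loop}. It is the worst asymptotic error when $w$ is an arbitrary sequence in $\cW$.

\begin{theorem}\label{th:contractive}
Under Assumptions~\ref{ass:compact}--\ref{ass:contractive}, $L^\star=1/\mu^\star$, with $1/0=\infty$. Moreover:
\begin{enumerate}
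\item[(i)] If $L<L^\star$, every trajectory produced by a mismatch of gain $L$, from any initial state, converges to an equilibrium and has $\sum_k|\epsilon(k)|^2<\infty$.
\item[(ii)] If $L>L^\star$ and $\delta>0$, some network mismatch of gain $L$ produces a locally exponentially stable cycle with $\max_k|\epsilon(k)|\ge\epsilon_{\max}-\delta$.
\end{enumerate}
\end{theorem}
The worst asymptotic error of a contractive loop is thus $0$ for $L<L^\star$ and $\epsilon_{\max}$ for $L>L^\star$. Once the margin is exceeded, time invariance and the gain bound give no reduction of the worst peak error.

\subsection{An LMI condition}
For the static law of~\cite{ravasio}, let $a$ be the argument of $\sigma$. The incremental sector condition of that paper states that
\[
(\delta a-\delta s)^\top S(\delta s-\Lambda\delta a)\ge0
\]
for the differences $\delta a,\delta s$ between any two points of the sector region and every diagonal $S\succeq0$. The global case is $\Lambda=0$.

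Deviations from an equilibrium obey linear equations driven by $r=(s-\bar s,w-\bar w)$, with matrices that do not depend on the equilibrium. Fix $N$ and put $X(k)=(z(k-N)-\bar z,\,r([k-N:k-1]))$. Then $X^+=X(k+1)$ is linear in $(X(k),r(k))$. So are the increments at time $k$ of the deviations of $a,s,v,w$, for $\tau\in\cT_N=\{1,\dots,N,\infty\}$.

\begin{proposition}\label{prop:lmi}
Let this loop satisfy Assumptions~\ref{ass:compact}--\ref{ass:contractive}, with the sector condition valid on $\cZ$. Suppose that there are $P=P^\top$, diagonal $S_\tau\succeq0$ and $h_\tau\ge0$, with $h_\infty>0$, such that for all $(X,r)$
\begin{multline}\label{eq:lmi}
X^{+\top}PX^+-X^\top PX+\sum_{\tau\in\cT_N}h_\tau\big(L^2|\Delta_\tau v|^2-|\Delta_\tau w|^2\big)\\
+2\sum_{\tau\in\cT_N}(\Delta_\tau a-\Delta_\tau s)^\top S_\tau(\Delta_\tau s-\Lambda\Delta_\tau a)\le0.
\end{multline}
Then $L^\star\ge L$.
\end{proposition}
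For fixed $L$, \eqref{eq:lmi} is an LMI that involves no steady-state values. It is only sufficient, because it replaces $\sigma$ by its sector and uses the same weights at all equilibria.

\section{Case studies}\label{sec:cases}
\textbf{A constrained predictive controller.}
Let $x(k+1)=u(k)+w(k)$, $\epsilon=x$, $v=u$ and $\cW=[-3,3]$. The velocity form predicts the error $\epsilon+\Delta u$. Minimising its square subject to $|\Delta u|\le1$ gives $\Delta u=-\sat(\epsilon)$, that is,
\[
u(k+1)=u(k)-\sat(u(k)+w(k)).
\]
Take for $\cZ$ the one-step successors of the states with $|u|\le3$. Assumptions~\ref{ass:compact} and~\ref{ass:integral} hold. The input $w\equiv-u'$ brings $u$ to any $u'\in[-3,3]$ within six steps, so every trajectory is closable.

The function $V(\epsilon)=2\int_0^\epsilon\sat(t)\,dt$ has a $2$-Lipschitz derivative, and $\epsilon(k+1)-\epsilon(k)=\Delta u(k)+\Delta w(k)$. Therefore
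\[
V(\epsilon(k+1))-V(\epsilon(k))\le\Delta w(k)^2-\Delta u(k)^2.
\]
Summing around a cycle gives $\rho\ge1$. Small cycles have $u(k+1)=-w(k)$ and $\rho=1$, so $L^\star=1$. Yet the incremental gain is infinite. One small sample of $w$ shifts $u$, and the shift persists for ever if $w$ then alternates between $3$ and $-3$.

\smallskip\noindent\textbf{Long lags are needed.}
Let $\cW=[-1,1]$, $T\ge2$, $\alpha\in[1/2,1)$ and
\[
v(k+1)=\alpha v(k+1-T)+\tanh(w(k)-\alpha w(k-T)).
\]
Append $y(k+1)=u(k)+v(k)$ with $\Delta u=-\epsilon$. Assumptions~\ref{ass:compact}--\ref{ass:contractive} then hold. The weights $h_T=\alpha$ and $h_\infty=(1-\alpha)^2/2$ give $\norm{p}_h=\norm{p-\alpha p(\cdot-T)}$. Since $\tanh$ is $1$-Lipschitz, $\gamma_h(\bar w)\le1$ for all $\bar w$. The linearisation at $\bar w=0$ is a pure delay, so $L^\star=1$.

Now let $\bar w=0$, and let $h$ vanish at all finite multiples of $T$. Take a long pulse that repeats the values $1,0,-1$ at the multiples of $T$ and is zero elsewhere. Each of $p$ and $Hp$ is supported on one residue class, so $\norm{Hp}_h/\norm{p}_h=\norm{Hp}/\norm{p}$. On its class, the periodic response has a mean of modulus
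\[
\frac{\tanh\alpha+\tanh1-\tanh(1+\alpha)}{3(1-\alpha)}\ge\frac{1}{15(1-\alpha)}.
\]
Hence $\gamma_h(0)\ge1/(15(1-\alpha))$. The one-step velocity gain, the gain about the equilibria and the incremental gain thus certify a margin of at most $15(1-\alpha)$. This tends to zero as $\alpha\to1$, while $L^\star=1$. As $T$ is arbitrary, no fixed finite set of lags determines the margin within a constant factor.

\smallskip\noindent\textbf{Linearisations do not determine the margin.}
Replace the equation for $v$ in the previous loop by
\[
v(k+1)=\tanh(\Delta w(k)+1)-\tanh(\Delta w(k)-1).
\]
The linearisation from $w$ to $v$ is zero at every equilibrium. Nevertheless, the $3$-periodic input $1,0,-1$ gives
\[
L^\star\le\frac{\sqrt3}{\tanh1+\tanh2-\tanh3}<2.4.
\]

\section{Conclusions}\label{sec:conclusions}
For closable trajectories of a detectable offset-free loop on a compact set, the tolerance to bounded time-invariant mismatch is determined by the cycles of the model and their increments at all lags. For contractive loops this holds for all trajectories, and the margin is the inverse of a multi-lag velocity gain. We have not treated the case $L=L^\star$ or the recursive feasibility of NMPC. The destabilising mismatch may need a long memory, so $L^\star$ is only a lower bound on the margin when the mismatch is known to be static. Designing a controller that maximises $L^\star$ is left for future work.

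\appendix
\section{Proof of the main results}
Besides standard fixed-point and separation theorems, we use two published results. Kirszbraun's theorem~\cite{kirszbraun} states that an $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has an $L$-Lipschitz extension to the whole space. Hornik's theorem~\cite{hornik} implies that every $C^1$ map between Euclidean spaces can be approximated uniformly on a compact set, together with its derivative, by $\tanh$ networks with one hidden layer.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:closable}.}
Case (a) is immediate. Given a regular piece of $N_0$ steps, the implicit function theorem provides open neighbourhoods $U$ and $U'$ of its initial and final states such that each point of $U'\cap\cZ$ is reached from each point of $U\cap\cZ$ in $N_0$ steps. In case (b), the trajectory visits $U'$ at some time $k_0$ and visits $U$ infinitely often.

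In case (c), the trajectories with $w\equiv w^\circ$ form a compact set in the product topology, and each of them enters $U$. Their entrance times are therefore bounded. Thus $z^\circ$, and then $z(0)$, can be reached from every state in a bounded number of steps.\done

\noindent\textbf{Proof of Lemma~\ref{lem:realise}.}
Let $V_j=v([j:j+T-1])$ and $W_j=w([j:j+T-1])$, with indices modulo $T$. Fix $L_1\in(\rho,L)$. For $0\le l<j<T$,
\begin{equation}\label{eq:windows}
|W_j-W_l|=\norm{\Delta_{j-l}w}_T<L_1\norm{\Delta_{j-l}v}_T=L_1|V_j-V_l|.
\end{equation}
Kirszbraun's theorem, followed by projection onto the convex set $\cW^T$, gives an $L$-Lipschitz map $\cN=(\cN_0,\dots,\cN_{T-1})$ with values in $\cW^T$ and $\cN(V_j)=W_j$. Define the mismatch by
\begin{equation}\label{eq:fir}
w(k)=\frac1T\sum_{j=0}^{T-1}\cN_j\big(v([k-j-T:k-j-1])\big).
\end{equation}
It is time-invariant, has values in $\cW$, and has the last $2T-1$ inputs as its state. Along the cycle the $j$th argument is $V_{k-j}$, so every summand equals $w(k)$. The cycle is therefore reproduced.

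For two inputs, apply Jensen's inequality to \eqref{eq:fir} and group the terms by $l=k-j$. This gives
\[
\sum_{k=0}^{N-1}|w(k)-w'(k)|^2\le\frac{L^2}{T}\sum_{l=1-T}^{N-1}\big|(v-v')([l-T:l-1])\big|^2
\le L^2\sum_{k=1-2T}^{N-1}|v(k)-v'(k)|^2,
\]
since each sample belongs to at most $T$ windows. The terms with $k<0$ are bounded, which proves \eqref{eq:gain}.

Now suppose that the inputs are interior to $\cW$. Use as first layer the componentwise map $V\mapsto R\tanh(V/R)$, which is $1$-Lipschitz and has values in a cube. For large $R$, the images $V_j'$ of the $V_j$ still satisfy \eqref{eq:windows}. The map equal to $W_j$ on a sufficiently small ball about each $V_j'$ is then $L_1$-Lipschitz. Extend it, project onto the convex hull of the $W_j$, and mollify. The result is smooth and $L_1$-Lipschitz, has values in a compact subset of the interior of $\cW^T$, and has value $W_j$ and derivative zero at $V_j'$.

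Approximate this map in $C^1$ on the cube by Hornik's theorem. Evaluation of values and derivatives at the distinct points $V_j'$ maps $C^1$ onto a finite-dimensional space, and so does its restriction to the dense subspace of networks. A correction that tends to zero with the approximation error thus restores these data exactly. A sufficiently accurate corrected network is $L$-Lipschitz on the cube and maps it into $\cW^T$. Its composition with the first layer is the required $\cN$.\done

\noindent\textbf{Proof of Theorem~\ref{th:general}.}
Consider a closable trajectory produced by a mismatch of gain $L_0$, and fix $L_1>L_0$. The argument has four steps.
\begin{itemize}
\item[1.] Close the trajectory into periodic ones and estimate their increments.
\item[2.] Show that they have $\rho\le L_1$, unless a second increment of $v$ is square-summable.
\item[3.] In the remaining case, describe the limit trajectories.
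\item[4.] Deduce the three claims.
\end{itemize}

\noindent1. Discard an initial part so that $k_0=0$. For each of the infinitely many admissible $N$, let $\Gamma_N$ be the closed path that follows the first $N$ steps of the trajectory and returns to $z(0)$ in at most $N_0$ further steps. Fix one such path $\Gamma$, of length $q\ge1$. The concatenations $\Gamma\Gamma_N$ and $\Gamma_N\Gamma$ have the same length $n$. Repeating
\[
(\Gamma\Gamma_N)(\Gamma_N\Gamma)(\Gamma_N\Gamma)
\]
gives a trajectory of period $T=3n$, with signals $v^N$ and $w^N$. One period contains three copies of the original $N$ samples and at most $3(q+N_0)$ other samples.

Fix $\tau$. The times $k$ modulo $T$ for which both $k$ and $k-\tau$ lie in copies form at most nine arcs, one for each ordered pair of copies. On each arc, the increments are differences between two pieces of the original trajectory, so \eqref{eq:gain} applies. At most $6(q+N_0)$ times remain. Hence
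\begin{equation}\label{eq:upper}
\norm{\Delta_\tau w^N}_T^2\le L_0^2\norm{\Delta_\tau v^N}_T^2+C_0,
\qquad C_0=9\beta+6(q+N_0)(\diam\cW)^2.
\end{equation}

We also need a lower bound. On $[0,T)$, the signal $v^N$ is the sum of the $n$-periodic output of $\Gamma_N\Gamma$ and a signal $d$ supported in $[0,n)$. By construction,
\begin{equation}\label{eq:defect}
d(k)=v(k-q)-v(k)=-\Delta_qv(k),\qquad q\le k<N.
\end{equation}
Extend $d$ by zero to $\mathbb Z$. For $1\le\tau\le T/2$, the support of $\Delta_\tau d$ lies in $[0,n)\cup[\tau,\tau+n)\subset[0,T)$. It therefore misses at least one of the three points of each residue class modulo $n$. For any vectors $b_0,b_1,b_2$, minimising over $b_0$ shows that
\[
|b_0+b_1|^2+|b_0+b_2|^2+|b_0|^2\ge\tfrac13\big(|b_1|^2+|b_2|^2\big).
\]
Apply this in each class, with $b_0$ the increment of the $n$-periodic part. We obtain
\begin{equation}\label{eq:lower}
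\norm{\Delta_\tau v^N}_T^2\ge\tfrac13\norm{\Delta_\tau d}^2,\qquad1\le\tau\le T/2.
\end{equation}

\noindent2. Suppose that $\Delta_\tau\Delta_qv$ is not square-summable for any integer $\tau\ge1$. Then neither is $\Delta_qv$. Given $R>0$, choose $\tau_0$ with $\sum_{q\le k<\tau_0}|\Delta_qv(k)|^2\ge R$.

If $\tau\ge\tau_0$ and $N\ge\tau_0$, then $\Delta_\tau d=d$ on $[0,\tau_0)$, and \eqref{eq:defect} gives $\norm{\Delta_\tau d}^2\ge R$. For the finitely many $\tau<\tau_0$ and all large $N$,
\[
\norm{\Delta_\tau d}^2\ge\sum_{q+\tau\le k<N}|\Delta_\tau\Delta_qv(k)|^2\ge R.
\]
The lags $\tau$ and $T-\tau$ give the same periodic norms. By \eqref{eq:lower}, it follows that
\[
\min_{0<\tau<T}\norm{\Delta_\tau v^N}_T\to\infty\quad\text{as }N\to\infty.
\]
For all large admissible $N$, the trajectory of Step~1 thus has least period $T$, and \eqref{eq:upper} gives $\rho\le L_1$.

\smallskip\noindent3. Otherwise, $\Delta_\tau\Delta_qv(k)\to0$ for some $\tau$. Put $T_0=q\tau$. Along any limit trajectory, $\Delta_qv$ is $\tau$-periodic. The signal $\Delta_{T_0}v$ is a sum of shifts of $\Delta_qv$, so it is $T_0$-periodic. Since $v$ is bounded, this forces $\Delta_{T_0}v\equiv0$. Thus $v$ is $T_0$-periodic along every limit trajectory.

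By \eqref{eq:lags}, $\Delta_{T_0}w$ is square-summable along each limit trajectory. Take a limit trajectory of such a limit trajectory. It has the same $v$ up to a shift, and its $w$ is $T_0$-periodic. By Assumption~\ref{ass:integral}-\emph{(ii)} it is periodic, and by \eqref{eq:lags} it has $\rho\le L_0$.

\smallskip\noindent4. For \emph{(i)}, take $L_0=L<L_1<L^\star$. The case of Step~2 is impossible, and the periodic trajectories found in Step~3 must be equilibria. Hence $v$ is constant along every limit trajectory, and $\epsilon\equiv0$ there by Assumption~\ref{ass:integral}-\emph{(i)}. Compactness gives $\Delta v(k)\to0$ and $\epsilon(k)\to0$.

Item \emph{(ii)} follows from Lemma~\ref{lem:realise}, since a cycle with finite $\rho$ has nonconstant $v$.

For \emph{(iii)}, each periodic trajectory with $\rho<L$ is produced by a mismatch of gain less than $L$. This is Lemma~\ref{lem:realise} for cycles, and a constant mismatch serves for equilibria. Conversely, let $L_0<L_1<L$. In the case of Step~2, the cycles have average cost $N^{-1}\sum_{k<N}\ell(z(k))+O(1/N)$, so the supremum of their costs is at least $J$.

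In the case of Step~3, $\Delta_{T_0}v(k)\to0$. By \eqref{eq:lags}, the averages of $|\Delta_{T_0}w|^2$ tend to zero. For each integer $R\ge1$, the times $k$ such that $|\Delta_{T_0}w|\le1/R$ on $[k-R,k+R]$ therefore have density one. Among them is some $k_R\ge R$ for which the average of $\ell(z)$ over $[k_R,k_R+T_0)$ is at least $J-1/R$. A limit trajectory along $k_R$ has $T_0$-periodic $v$ and $w$. It is thus periodic, with $\rho\le L_0$ and average cost at least $J$.\done

\noindent\textbf{Proof of Theorem~\ref{th:contractive}.}
The argument has five steps.
\begin{itemize}
\item[1.] Prove convergence when $L\mu^\star<1$.
\item[2.] Show that suitably separated pulses add up at all lags, with a bounded error.
\item[3.] When $L\mu^\star>1$, find a pulse that is amplified by more than $1/L$ at every lag.
\item[4.] Turn this pulse into a cycle, and identify $L^\star$.
\item[5.] Make the cycle exponentially stable.
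\end{itemize}
By \eqref{eq:contraction}, there are constants $c_1,c_2$ such that pulses at the same $\bar w$ satisfy
\begin{equation}\label{eq:kernel}
|Hp(k)-Hp'(k)|\le c_1\sum_{i\ge1}\lambda^i|p(k-i)-p'(k-i)|,
\qquad\norm{Hp-Hp'}\le c_2\norm{p-p'}.
\end{equation}

\noindent1. Let $L\mu^\star<1$. Dividing \eqref{eq:gain} by $N$ shows that the steady-state map of the mismatch is single-valued and $L$-Lipschitz. The map $\bar w\mapsto\bar v$ is Lipschitz by \eqref{eq:contraction}. Brouwer's theorem on $\cW$ gives a pair $(\bar v,\bar w)$ that is a steady state of both the loop and the mismatch. Choose a finitely supported $h$ with $h_\infty>0$ and $L\gamma_h(\bar w)<1$.

Given a trajectory, let $p_N$ and $a_N$ be $w-\bar w$ and $v-\bar v$ truncated to $[0,N)$. Use \eqref{eq:lags} at the finite lags in the support of $h$; the boundary terms are bounded by compactness. At $\tau=\infty$, use \eqref{eq:gain} against the steady state. This gives $\norm{p_N}_h\le L\norm{a_N}_h+C_1$, with $C_1$ independent of $N$.

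The effect of $z(0)$ and the tail of $Hp_N$ after time $N$ decay exponentially, so $\norm{a_N-Hp_N}$ is bounded. Hence
\[
\norm{p_N}_h\le L\gamma_h(\bar w)\norm{p_N}_h+C_2,
\]
with $C_2$ independent of $N$. Since $h_\infty>0$, the signal $w-\bar w$ is square-summable. So are $z-\bar z$ and $\epsilon$, by \eqref{eq:contraction} and $e(\bar z)=0$.

\smallskip\noindent2. Fix $\bar w$ and $L$. For a pulse $p$, define
\[
\Pi_p(\tau)=L^2\norm{\Delta_\tau Hp}^2-\norm{\Delta_\tau p}^2.
\]
This is a continuous function on $\cT$, viewed as the one-point compactification of the positive integers. Given pulses $p_1,\dots,p_n$, let $p=\sum_lp_l(\cdot-2^lR)$. For large integer $R$ the supports are disjoint, so $p$ is a pulse. We claim that, for large $R$,
\begin{equation}\label{eq:superposition}
\sup_{\tau\in\cT}\Big|\Pi_p(\tau)-\sum_{l=1}^n\Pi_{p_l}(\tau)\Big|\le1+2(1+L^2c_2^2)\max_l\norm{p_l}^2.
\end{equation}

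By \eqref{eq:kernel}, $Hp$ differs from the sum of the shifted responses $Hp_l$ by $o(1)$ in $\ell_2$ as $R\to\infty$. It thus suffices to consider $a=\sum_la_l(\cdot-2^lR)$ with $a_l\in\ell_2$. In the expansion of
\[
\norm{\Delta_\tau a}^2=2\norm{a}^2-2\ip{a}{a(\cdot-\tau)},
\]
the diagonal terms give $\sum_l\norm{\Delta_\tau a_l}^2$. The numbers $(2^l-2^{l'})R$, $l\ne l'$, are distinct nonzero multiples of $2R$, so at most one is at distance less than $R$ from $\tau$. The corresponding cross term contributes at most $2\max_l\norm{a_l}^2$ in modulus. All other cross terms tend to zero uniformly in $\tau$, because correlations of $\ell_2$ signals vanish at infinity. This proves \eqref{eq:superposition} for finite $\tau$, and by continuity for $\tau=\infty$.

\smallskip\noindent3. Let $L\mu(\bar w)>1$, and choose $L_0<L$ with $L_0\mu(\bar w)>1$. We claim that some pulse has $\Pi_p>0$ on $\cT$. Suppose not.

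No convex combination of the functions $\Pi_p$ is then strictly positive. Otherwise we could take its coefficients rational, repeat the pulses in these proportions many times, and exceed the fixed error in \eqref{eq:superposition}. Separating this convex hull from the open positive cone of $C(\cT)$ gives weights $h\ge0$, with $\sum_\tau h_\tau=1$, such that
\begin{equation}\label{eq:separation}
L\norm{Hp}_h\le\norm{p}_h\qquad\text{for all pulses }p.
\end{equation}
This is not yet a contradiction, because $h_\infty$ may be zero.

Add $1/j$ to $h_\infty$. The resulting norm is equivalent to $\norm{\cdot}$, so removing a remote tail of the weights changes it by a factor uniformly close to one. Its gain is therefore at least $\mu(\bar w)>1/L_0$. Hence there is a pulse $p=p_j$ with
\[
\norm{p}_h^2+\tfrac2j\norm{p}^2<L_0^2\big(\norm{Hp}_h^2+\tfrac2j\norm{Hp}^2\big).
\]
With \eqref{eq:separation}, this gives $(1-L_0^2/L^2)\norm{p}_h^2<\frac2j(L_0^2\norm{Hp}^2-\norm{p}^2)$. Consequently, as $j\to\infty$,
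\begin{equation}\label{eq:almost}
\norm{p}<L_0\norm{Hp},\qquad\norm{p}_h+\norm{Hp}_h=o(\norm{p}).
\end{equation}
In particular $h_\infty=0$. We show that a slow modulation of $p$ violates \eqref{eq:separation}.

Fix $\theta\in(0,1/4)$ with $\theta/\pi$ irrational, and put $D=\sum_{\tau<\infty}h_\tau(2-2\cos\tau\theta)>0$. Let $t$ and $\varphi$ be independent and uniform on $[\theta,1-\theta]$ and $[0,2\pi]$, with expectation $\Ex$. Set
\[
\chi(k)=\cos(\theta k+\varphi),\qquad\tilde p=(t+\theta\chi)p.
\]
By convexity of $\cW$, $\tilde p$ is a pulse. Below, $o(\cdot)$ refers to $j\to\infty$ with $\theta$ fixed, and the constants in $O(\cdot)$ depend on neither $j$ nor $\theta$.

For $a\in\ell_2$ and finite $\tau$, direct expansion gives
\[
\Delta_\tau^*\Delta_\tau(\chi a)(k)=(2-2\cos\tau\theta)\chi(k)a(k)+\chi(k-\tau)\Delta_\tau a(k)-\chi(k+\tau)\Delta_\tau a(k+\tau).
\]
Summing with the weights $h_\tau$, we get, for every $a'\in\ell_2$,
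\begin{equation}\label{eq:eigen}
\big|\ip{a'}{\chi a}_h-D\ip{a'}{\chi a}\big|\le2\norm{a'}\,\norm{a}_h.
\end{equation}
By \eqref{eq:almost} and \eqref{eq:eigen},
\[
\Ex\norm{\tilde p}_h^2=\tfrac12D\theta^2\norm{p}^2+o(\norm{p}^2),\qquad
\Ex\norm{\chi Hp}_h^2=\tfrac12D\norm{Hp}^2+o(\norm{p}^2).
\]
Bound $\Ex\ip{H\tilde p}{\chi Hp}_h$ by the Cauchy--Schwarz inequality and \eqref{eq:separation}. Using \eqref{eq:eigen} again and dividing by $D$ yields
\begin{equation}\label{eq:modupper}
\Ex\ip{H\tilde p}{\chi Hp}\le\frac{\theta}{2L}\norm{p}\,\norm{Hp}+o(\norm{p}^2).
\end{equation}

We now evaluate the left-hand side. The map $\Phi(t)=H(tp)$, from $[0,1]$ to $\ell_2$, has Lipschitz constant $c_2\norm{p}$, with $\Phi(0)=0$ and $\Phi(1)=Hp$. For each $k$, compare $\tilde p$ with the pulse $(t+\theta\chi(k))p$, whose factor is frozen. Since $|\chi(k-i)-\chi(k)|\le\theta i$, \eqref{eq:kernel} gives
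\[
\big|H\tilde p(k)-\Phi(t+\theta\chi(k))(k)\big|\le c_1\theta^2\sum_{i\ge1}i\lambda^i|p(k-i)|.
\]
The right-hand side has $\ell_2$ norm $O(\theta^2\norm{p})$. Each $\chi(k)$ has the law of $\cos\varphi$, so
\[
\Ex\ip{H\tilde p}{\chi Hp}=\Ex\big[\cos\varphi\,\ip{\Phi(t+\theta\cos\varphi)}{Hp}\big]+O(\theta^2\norm{p}^2).
\]
For $|b|\le\theta$,
\[
\int_\theta^{1-\theta}\big(\Phi(t+b)-\Phi(t)\big)\,dt
=\int_{1-\theta}^{1-\theta+b}\Phi-\int_\theta^{\theta+b}\Phi=b\,Hp+O(\theta^2\norm{p}).
\]
Take $b=\theta\cos\varphi$, and use $\Ex\cos\varphi=0$ and $\Ex\cos^2\varphi=1/2$. We find
\begin{equation}\label{eq:modlower}
\Ex\ip{H\tilde p}{\chi Hp}=\frac\theta2\norm{Hp}^2+O(\theta^2\norm{p}^2).
\end{equation}
Let $\gamma=\norm{Hp}/\norm{p}$, which exceeds $1/L_0$ by \eqref{eq:almost}. Comparing \eqref{eq:modupper} with \eqref{eq:modlower} gives
\[
0<\frac1{L_0}\Big(\frac1{L_0}-\frac1L\Big)\le\gamma\Big(\gamma-\frac1L\Big)\le O(\theta)+o(1).
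\]
Taking first $\theta$ small and then $j$ large is a contradiction, which proves the claim.

\smallskip\noindent4. Let $L\mu^\star>1$, and choose $\bar w$ with $L\mu(\bar w)>1$. Since initial states are forgotten exponentially, some pulse at $\bar w$ produces an error of modulus greater than $\epsilon_{\max}-\delta/2$. Place it first in the construction of Step~2, followed by many copies of the pulse from Step~3. For enough copies and large $R$, the resulting pulse $p$ produces the same error peak and has $\Pi_p\ge1$ on $\cT$.

Repeat $p$ with a large period $T$, and take the periodic response. By \eqref{eq:contraction}, on $[-T/2,T/2)$ the signal $v-\bar v$ differs by $o(1)$ in $\ell_2$ from $Hp$ truncated to $[-T/8,T/8]$, as $T\to\infty$. For signals supported in the latter interval and $\tau\le T/2$, periodic and ordinary increments have the same norm. Thus, for large $T$,
\[
L^2\norm{\Delta_\tau v}_T^2-\norm{\Delta_\tau w}_T^2\ge\tfrac12,\qquad0<\tau<T,
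\]
and the peak error exceeds $\epsilon_{\max}-\delta$. We have obtained a cycle with $\rho<L$. The periodic response depends continuously on the input, so both properties persist when $w$ is moved slightly towards an interior point of $\cW$.

This shows that $L^\star\le1/\mu^\star$. If the inequality were strict, Lemma~\ref{lem:realise} would give a cycle produced by a mismatch of gain $L<1/\mu^\star$, contrary to Step~1. Hence $L^\star=1/\mu^\star$, and Step~1 proves \emph{(i)}.

\smallskip\noindent5. Realise the cycle of Step~4 by the network mismatch of Lemma~\ref{lem:realise}. Denote deviations from the cycle by $\hat z,\hat v,\hat w$. The derivative of the network vanishes along the cycle. For every $\vartheta>0$ there is thus a neighbourhood of the cycle in which
\[
|\hat w(k)|\le\vartheta\max_{1\le i<2T}|\hat v(k-i)|.
\]
Fix $\lambda_1\in(\lambda,1)$ and $C_3=\max\{1,2cL_g\}$, where $L_g$ is the Lipschitz constant of $g$. Let $r$ bound the initial deviations of $z$ and of the delay line. If $|\hat v(i)|\le C_3r\lambda_1^i$ for $-2T<i<k$, then \eqref{eq:contraction} gives
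\[
|\hat z(k)|\le cr\lambda_1^k\Big(1+\vartheta C_3\lambda_1^{-2T}\frac{\lambda}{\lambda_1-\lambda}\Big).
\]
Choose $\vartheta$ so that the bracket is at most $2$, and then $r$ so small that these deviations stay in the neighbourhood. It follows that $|\hat v(k)|\le C_3r\lambda_1^k$. By induction the bounds hold for all $k$, which proves \emph{(ii)}.\done

\noindent\textbf{Proof of Proposition~\ref{prop:lmi}.}
Sum \eqref{eq:lmi} over $k\in\mathbb Z$ along the response to a pulse at any $\bar w$. The terms in $P$ telescope to zero, and the sector terms are nonnegative. Hence $L\norm{Hp}_h\le\norm{p}_h$, so $L\mu^\star\le1$. Theorem~\ref{th:contractive} gives $L^\star\ge L$.\done

\end{document}
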